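# The cubic cost of absolute expediency for stochastic automata in a non-discrete space of actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An automaton is absolutely expedient if, in every environment and after every history, its next step lowers the expected penalty. We determine the worst-case cost of this requirement in an arbitrary space of actions. Every learning procedure that uses $N$ trials can be matched, in all environments at once and to any fixed accuracy, by an absolutely expedient automaton in $O(N^3)$ steps. We also prove that some problems solvable in $O(N)$ trials take $\Omega(N^3)$ steps for every absolutely expedient automaton, even with unlimited memory.

## 1. Introduction

A learner in an unknown environment wants to improve, but it also has to experiment. In the theory of learning automata (Narendra and Thathachar (1989)) the first aim is expressed by absolute expediency, introduced by Lakshmivarahan and Thathachar (1973). This work determines how much of the ability to experiment survives that requirement.

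For finitely many actions, Börgers, Morales and Sarin (2004) gave necessary conditions and sufficient conditions for absolute expediency, and Oyarzun (2014) characterized it by a quadratic form. Lamberton, Pagès and Tarrès (2004) and Oyarzun and Ruf (2014) gave conditions for almost sure convergence to the best action. Denisov and Walton (2020) bounded the regret of a related scheme.

Rivero (2003) took the problem to a subset of $\mathbb R^m$. Within a family of reward-inaction schemes that reinforce only the selected action, he showed that absolute expediency singles out the linear scheme. In a large space, however, fast learning depends on trying some actions, often bad ones, to learn about others. Schemes of that family cannot do this, and they need time exponential in $m$ even for linear penalty functions (Remark 2). The question is whether absolute expediency itself is responsible.

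Two general results come close to this question. Bousquet et al. (2022) showed that every classification algorithm can be given a monotone learning curve. Their requirement concerns the unconditional expected error, and their data do not depend on the learner's choices. Hanneke and Wang (2024) observed that a successful $N$-trial procedure, when fed with coin tosses, still recommends a good action with probability at least of order $2^{-N}$. Starting the linear scheme from that distribution gives a learning time exponential in $N$. We know of no better general bound for absolutely expedient automata.

We prove that the worst-case order is exactly $N^3$ (Theorems 2 and 3). In particular, whatever can be learned in polynomially many trials can be learned in polynomially many absolutely expedient steps. The upper bound uses skew-symmetric updates, which move probability without changing the expected penalty in any environment. The lower bound combines two facts. The informative actions may have initial probability as small as $x=N^{-3/2}$, and with such a reserve only about $(xT)^{2/3}$ successive decisions can be taken in $T$ steps.

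We work with binary responses (the P-model). Responses in $[0,1]$ can be rounded at random without changing their mean, so the automaton also operates in the Q- and S-models, where it matches any procedure that uses the rounded responses. We count interactions with the environment, not computation.

## 2. Reinforcement schemes

Let $\mathcal A$ be a nonempty Borel subset of $\mathbb R^m$. An *environment* is a Borel function $c:\mathcal A\to[0,1]$. It answers the action $\alpha$ with a penalty ($\beta=1$) with probability $c(\alpha)$, and with a reward ($\beta=0$) otherwise. We write $\mu(f)=\int f\,d\mu$, and $\delta_a$ for the unit mass at $a$. The letter $C$ denotes absolute constants.

An *$N$-trial procedure* is any randomized rule that tries $N\ge1$ actions adaptively and then recommends an action $\hat\alpha$. Once its random seed is fixed, it is a family of actions $a_v$ indexed by the binary words of length at most $N$. After the responses $v$, it tries $a_v$ if $|v|<N$ and recommends $a_v$ if $|v|=N$.

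An *automaton* has a state $s_n$ in a standard Borel space, which determines a probability measure $P_n$ on $\mathcal A$. It selects $\alpha(n)$ from $P_n$, receives $\beta(n)$, and draws $s_{n+1}$ from a law depending only on $(s_n,\alpha(n),\beta(n))$. The law of $s_0$ does not depend on the environment. The state may be $P_n$ itself, or it may contain the whole history.

We use two updates. The first is the *linear scheme* of Rivero (2003), with step $0<\zeta<1$:

$$P_{n+1}=P_n+\zeta\,(1-\beta(n))\,(\delta_{\alpha(n)}-P_n).\tag{1}$$

For the second, the state represents $P_n$ as a finite mixture $\sum_i w_i\mu_i$ of finitely supported probability measures, called *components*. An action is selected by drawing a component $I$ according to the weights, and then drawing from $\mu_I$. This fits the definition above, because $I$ can equally be drawn from its conditional law given $\alpha(n)$. Splitting or merging components does not change $P_n$.

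Take three components of positive weight, indexed by $0,1,2$ modulo 3. Let $z\in\{0,1\}$ and $\theta\in\mathbb R$ be determined by the state. The *cyclic step* is

$$w_i\leftarrow w_i+\theta\,(Z_{i-1}-Z_{i+1}),\qquad Z_i=\frac{|\beta(n)-z|\,\mathbf 1\{I=i\}}{w_i}.\tag{2}$$

It preserves $w_0+w_1+w_2$. We only use it when $|\theta|$ is small enough to keep the weights positive.

## 3. Characterization of the expedient and the neutral schemes

The average penalty is $M(n)=P_n(c)$. An automaton is *weakly absolutely expedient* if

$$E(M(n+1)\mid s_n)\le M(n)\tag{3}$$

for every state and every environment. It is *absolutely expedient* if, in addition, the inequality is strict whenever $c$ is not $P_n$-a.s. constant. A step is *neutral* if (3) is an equality in every environment. The linear scheme is absolutely expedient, since its expected increment of $M$ is $-\zeta\operatorname{Var}_{P_n}(c)$.

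Fix a state and define

$$\Phi(\alpha,\beta)=E(P_{n+1}-P_n\mid s_n,\ \alpha(n)=\alpha,\ \beta(n)=\beta),\qquad \bar\Phi_\beta=\int\Phi(\alpha,\beta)\,P_n(d\alpha).$$

For bounded Borel functions $f,g$, put

$$B(f,g)=\int f(\alpha)\,[\Phi(\alpha,0)(g)-\Phi(\alpha,1)(g)]\,P_n(d\alpha).$$

The following theorem is the general-space form of the results of Börgers, Morales and Sarin (2004) and Oyarzun (2014). We include the proof because the lower bound depends on it.

**Theorem 1** *An automaton is weakly absolutely expedient if and only if, at every state, $\bar\Phi_0=\bar\Phi_1=0$ and $B(f,f)\ge0$ for every $f$. In that case,*

$$E(P_{n+1}(g)-P_n(g)\mid s_n)=-B(c,g).\tag{4}$$

PROOF: For any automaton, the left side of (4) equals $\bar\Phi_0(g)-B(c,g)$.

SUFFICIENT CONDITION: Take $g=c$.

NECESSARY CONDITION: Take $c=b+tf$, with $0<b<1$ and $|t|$ small. Each $\Phi(\alpha,\beta)$ has total mass zero, so the expected increment of $M$ is

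$$t\,[(1-b)\bar\Phi_0(f)+b\,\bar\Phi_1(f)]-t^2B(f,f).$$

This is nonpositive for both signs of $t$. Hence the bracket vanishes for every $b$, and $B(f,f)\ge0$. ■

The inequality $B(f,f)\ge 0$ does not involve the skew-symmetric part of $B$. The cyclic step uses only that part.

**Lemma 1** *The cyclic step is neutral. With $x_i=\mu_i(|c-z|)$, and conditionally on the state, $EZ_i=x_i$, $EZ_i^2=x_i/w_i$, and*

$$E(M(n+1)-M(n))^2\le\theta^2\left(\frac{(x_1-x_0)^2}{w_2}+\frac{x_0}{w_0}+\frac{x_1}{w_1}\right).\tag{5}$$

PROOF: The moments of $Z_i$ follow from its definition. We have $\mu_i(c)=x_i$ if $z=0$, and $\mu_i(c)=1-x_i$ if $z=1$. Therefore

$$M(n+1)-M(n)=\pm\theta\sum_i Z_i\,(x_{i+1}-x_{i-1}).$$

Its mean is $\pm\theta\sum_i x_i(x_{i+1}-x_{i-1})=0$. At most one $Z_i$ is nonzero and $0\le x_i\le1$, which gives (5). ■

The expected increment of $w_2$ is $\theta(x_1-x_0)$, whatever the penalty of $\mu_2$. Thus two components known to have different penalties can be used to raise or lower the weight of a third, without violating (3).

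## 4. Convergence in cubic time

**Theorem 2** *For every $N$-trial procedure and every $0<\varepsilon<1$ there is an absolutely expedient automaton such that, in every environment $c$,*

$$EM(n)\le E\,c(\hat\alpha)+\varepsilon\qquad\text{for all } n\ge C\varepsilon^{-10}N^3.$$

*Here $\hat\alpha$ is the recommendation of the procedure in the environment $c$.*

The power of $\varepsilon$ has not been optimized. It suffices to assume $\varepsilon\le1/25$ and prove the bound with error $36\varepsilon$. Put

$$J=\lceil\sqrt N/\varepsilon\rceil,\qquad k=\lceil\varepsilon^{-2}\rceil,\qquad p=\frac1{3k(J+1)(N+1)},\qquad \ell=\left\lceil16J^2\log\frac2{p\varepsilon}\right\rceil,$$

$$\rho=\varepsilon^2p,\qquad\eta=\frac1{4J},\qquad W=\eta\rho .$$

Then $\eta\le1/100$, $N\eta^2\le\varepsilon^2/16$, $1/p\le C\varepsilon^{-3}N^{3/2}$ and $1/W\le C\varepsilon^{-6}N^2$.

The automaton first looks for two components with different penalties. It then uses them to carry out the procedure by neutral steps, and finishes with the linear scheme.

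INITIAL MEASURE: Let $b_j=\sin^2(j\pi/(2J))$ for $0\le j\le J$. For each $j$, make $k$ independent *dry runs* of the procedure, in which the responses are independent coins of mean $b_j$. (Dry runs with fair coins are used by Hanneke and Wang (2024).) Every action tried or recommended in a dry run receives its own degenerate component of weight $p$, with repetitions counted separately. The components of the tried actions are called *probes*.

Fix a reference action $a_\circ$ and give $\delta_{a_\circ}$ weight $1/3$. Finally, draw a fresh seed, let $(a_v)$ be the corresponding family, and define

$$\nu_v=\delta_{a_v}\quad(|v|=N),\qquad \nu_v=\tfrac13(\delta_{a_v}+\nu_{v0}+\nu_{v1})\quad(|v|<N).$$

Give $\nu_\emptyset$ the remaining weight $1/3$.

PHASE I: Leave $P_n$ unchanged until the reference component and every probe have been drawn $\ell$ times. Estimate the penalty of each by the mean $\hat c$ of its first $\ell$ responses.

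For a nonempty set $H$ of probes and $z\in\{0,1\}$, let $x_1$ be the average of $|c-z|$ over $H$, and let $x_0=|c(a_\circ)-z|$. Call $(H,z)$ a *$t$-contrast* if

$$|\sqrt{x_1}-\sqrt{x_0}|\ge t/J\qquad\text{and}\qquad |H|\,|x_1-x_0|\ge t^2\varepsilon^2.\tag{6}$$

Empirical contrasts are defined in the same way from $\hat c$. If there is no empirical 2-contrast, go to Phase III. Otherwise choose one, let $\xi$ be the sign of its empirical difference $\hat x_1-\hat x_0$, and go to Phase II.

PHASE II: Put $q=|H|p\le 1/3$. Four components take part, and all remaining mass is left untouched:

- $\mu_0=\delta_{a_\circ}$, split off with initial weight $w_0=q$;
- $\mu_1$, obtained by merging the probes in $H$, with initial weight $w_1=q$;
- the *front*, initially $\nu_\emptyset$, split off with weight $u=W$;
- the *store*, initially empty, whose weight is denoted by $y$.

Repeat the following cycle $N$ times. A cycle begins with front $\nu_v$, with $W\le u\le3W/2$, and with $y\le W$.

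(a) Split the front into $\delta_{a_v},\nu_{v0},\nu_{v1}$, each of weight $u/3$. Wait until the first of these is drawn. If the response is $\beta$, make $\nu_{v\beta}$ the front and merge the other two into the store. Now $W/3\le u\le W/2$ and $y\le2W$.

(b) While $u<W$, apply (2) to $\mu_0$, $\mu_1$ and the front, with $\theta=\xi\eta qu$.

(c) While $y>W$, apply (2) to $\mu_0$, $\mu_1$ and the store, with $\theta=-\xi\eta qy$.

The phase is *aborted* as soon as $\min(w_0,w_1)<q/2$ or $y>\rho/20$. Whether it is completed or aborted, go to Phase III.

PHASE III: Use (1) forever, with $\zeta=\varepsilon^2W/4$.

These rules are well defined in every environment. Before each cyclic step, $w_0,w_1\ge q/2$, and the third weight $w_2\in\{u,y\}$ satisfies $0<w_2\le\rho/20\le q/2$. The step therefore changes $w_2$ by at most $2\eta w_2\le w_2/50$, and changes $w_0,w_1$ by at most $\eta q$. By Lemma 1, every step of Phases I and II is neutral, whether or not the estimates are accurate.

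From now on fix $c$, and put

$$h(x,x')^2=(\sqrt x-\sqrt{x'})^2+(\sqrt{1-x}-\sqrt{1-x'})^2 .$$

**Lemma 2** *Phase I lasts at most $\lceil2\ell/p\rceil$ steps with probability at least $1-\varepsilon$. Moreover, there is an event $\mathcal E$, determined by Phase I and of probability at least $1-\varepsilon$, on which the following hold. If a 4-contrast exists, Phase II is started. If Phase II is started, the chosen pair is a 1-contrast and $\xi$ is the sign of $x_1-x_0$.*

PROOF: At most $1/p$ components are observed, each of weight at least $p$. By Chernoff's bound, the probability that one of them is drawn fewer than $\ell$ times in $\lceil2\ell/p\rceil$ steps is at most $e^{-\ell/4}/p\le\varepsilon$.

Let $\mathcal E$ be the event that $h(\hat c,c)\le1/(4J)$ for all these components. The Kullback–Leibler divergence of two Bernoulli laws is at least $h^2$. Chernoff's bound thus gives $\Pr(\mathcal E^c)\le(2/p)e^{-\ell/(16J^2)}\le\varepsilon$.

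On $\mathcal E$, replacing $c$ by $\hat c$ changes each of $\sqrt{x_0}$ and $\sqrt{x_1}$ by at most $1/(4J)$, the latter by Minkowski's inequality. So each factor of

$$x_1-x_0=(\sqrt{x_1}-\sqrt{x_0})(\sqrt{x_1}+\sqrt{x_0})$$

changes by at most $1/(2J)$. For $t\ge1$, a $t$-contrast for either of $c,\hat c$ is therefore a $(t/2)$-contrast of the same sign for the other. ■

The next lemma shows that if contrasts are unlikely, a dry run is already almost as good as a real one.

**Lemma 3** *At least one of the following holds.*

*(i) A 4-contrast exists with probability at least $1-\varepsilon$.*

*(ii) For some $j$, the law of the recommendation of a dry run with mean $b_j$ is within $29\varepsilon$ of the law of $\hat\alpha$ in total variation.*

PROOF: The points $(\sqrt{b_j},\sqrt{1-b_j})$ are equally spaced on a quarter circle, so we can choose $j$ with $h(b_j,c(a_\circ))\le1/J$. Call a run with trials $\alpha_1,\dots,\alpha_N$ *quiet* if

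$$\sum_{i=1}^N h(c(\alpha_i),b_j)^2\le196\varepsilon^2.\tag{7}$$

We first show that a dry run is quiet if no set of its probes gives a 4-contrast. Fix $z$, put $r_i=|c(\alpha_i)-z|$, and let

$$H_\pm=\{i:\ \pm(\sqrt{r_i}-\sqrt{x_0})\ge4/J\}.$$

Each of these sets, if nonempty, satisfies the first condition of (6) with $t=4$. It must then fail the second, so $\sum_{i\in H_\pm}|r_i-x_0|<16\varepsilon^2$. Since $(\sqrt{r_i}-\sqrt{x_0})^2\le|r_i-x_0|$, we get

$$\sum_i(\sqrt{r_i}-\sqrt{x_0})^2\le32\varepsilon^2+16N/J^2\le48\varepsilon^2 .$$

Adding over $z$ gives $\sum_i h(c(\alpha_i),c(a_\circ))^2\le96\varepsilon^2$. The sum in (7) is then at most $192\varepsilon^2+2N/J^2\le 194\varepsilon^2$, as claimed.

Suppose that a dry run with mean $b_j$ fails to be quiet with probability at least $\varepsilon$. Then (i) holds, because $(1-\varepsilon)^k\le\varepsilon$.

Otherwise, let $Q_0$ and $Q$ be the laws of the seed and responses in such a dry run and in a real run. Let $Q'$ be the law of a hybrid run. It receives real responses until it selects a trial that makes the running sum in (7) exceed $196\varepsilon^2$. That trial and all later ones are answered by coins of mean $b_j$.

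The Hellinger affinity of two Bernoulli laws is $1-h^2/2$. For a fixed seed, backward induction shows that the affinity of $Q_0$ and $Q'$ is at least the smallest product of one-step affinities along a branch. By construction this is at least $1-98\varepsilon^2$. Hence

$$d_{TV}(Q_0,Q')\le\sqrt{1-(1-98\varepsilon^2)^2}\le14\varepsilon .$$

The laws $Q$ and $Q'$ agree on quiet runs, so $d_{TV}(Q,Q')\le Q'(\text{not quiet})\le15\varepsilon$. This proves (ii). ■

**Lemma 4** *Condition on any outcome of Phase I in $\mathcal E$ for which Phase II is started. Then Phase II has expected duration at most $9N/W$, and it is aborted with probability at most $111\varepsilon^2$.*

PROOF: Put $\gamma=|x_1-x_0|$ and $\lambda=\eta q\gamma$. From (6) with $t=1$,

$$q\gamma\ge\rho,\qquad\lambda\ge W,\qquad x_0+x_1\le\sqrt{x_0}+\sqrt{x_1}\le J\gamma .$$

A cyclic step multiplies $w_2$ by $1+\Delta$, where $\Delta=\pm\xi\eta q(Z_1-Z_0)$ and $|\Delta|\le1/50$. Given the past, $E\Delta=\lambda$ in (b), $E\Delta=-\lambda$ in (c), and

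$$E\Delta^2=\eta^2q^2\left(\frac{x_0}{w_0}+\frac{x_1}{w_1}\right)\le2\eta^2qJ\gamma=\frac\lambda2 .\tag{8}$$

Below, optional stopping is applied at bounded times, followed by monotone convergence. All sums end if the phase is aborted.

DURATION: Part (a) takes at most $3/W$ steps on average. In (b), $\log u$ has drift at least $E\Delta-E\Delta^2\ge\lambda/2$, and it can rise by at most $\log(9/2)$. In (c), $\log y$ has drift at most $-\lambda$, and it can fall by at most $\log4$. A cycle therefore has expected duration at most $3/W+4/\lambda+2/\lambda\le9/W$.

THE STORE: In (c), (8) gives $E(1+\Delta)^2\le1-\lambda$. Thus $y^2$ is a supermartingale that starts from at most $4W^2$. The probability that $y$ exceeds $\rho/20$ in some cycle is at most

$$N\cdot\frac{4W^2}{(\rho/20)^2}=1600N\eta^2\le100\varepsilon^2 .$$

THE WEIGHTS $w_0$ AND $w_1$: Consider one cycle. The drift of $w_2$ gives $\lambda E\sum w_2\le3W/2$ over the steps of (b), and $\lambda E\sum w_2\le2W$ over those of (c). In (b) we have $w_2<W$ before each step. In (c), the drift of $y^2$ gives $\lambda E\sum w_2^2\le4W^2$. Over all cyclic steps of the cycle, therefore,

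$$\lambda E\sum w_2\le4W,\qquad \lambda E\sum w_2^2\le6W^2 .$$

By (5) and (8), one step contributes at most $\lambda^2w_2+\lambda w_2^2/2$ to the variance of the martingale $M$. The whole phase contributes at most

$$N(4\lambda W+3W^2)\le7N\lambda^2\le\tfrac7{16}\,\varepsilon^2(q\gamma)^2 .$$

By Kolmogorov's inequality, except with probability $11\varepsilon^2$, $M$ stays within $q\gamma/5$ of its value at the start of the phase. We show that on this event the weights stay above $q/2$.

Throughout the phase, including after its last step,

$$w_0+w_1+u+y=2q+W,\qquad u+y+W\le\tfrac52W+\tfrac{51}{50}\cdot\tfrac\rho{20}\le\tfrac{q\gamma}{10}.$$

Eliminating $w_0$, the change of $M$ since the start equals $(w_1-q)(\mu_1(c)-\mu_0(c))$, up to an error of at most $u+y+W$. As $|\mu_1(c)-\mu_0(c)|=\gamma$, we obtain $|w_1-q|\le0.3q$, and then $|w_0-q|\le0.4q$. Adding the two exceptional probabilities proves the lemma. ■

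For the last phase we use the reciprocal of the probability of a good action as a potential, as in Denisov and Walton (2020).

**Lemma 5** *Run (1) with $\zeta=\varepsilon^2W/4$ from a measure that gives mass at least $W$ to an action $a$. Then $EM(n)\le c(a)+3\varepsilon$ for all $n\ge T_1=8\varepsilon^{-3}W^{-1}\log(1/(\varepsilon W))$.*

PROOF: Put $\pi_n=P_n(\{a\})$ and write $\pi_{n+1}=\pi_n(1+\Delta)$. Then $\Delta\ge-1/2$ and, given the past,

$$E\Delta=\zeta(M(n)-c(a)),\qquad E\Delta^2\le\zeta^2/\pi_n .$$

Let $\sigma$ be the first time at which $M(n)\le c(a)+\varepsilon$ or $\pi_n<\varepsilon W$. Since $(1+\Delta)^{-1}\le1-\Delta+2\Delta^2$, before $\sigma$ we have

$$E(1/\pi_{n+1}\mid P_n)\le(1-\zeta\varepsilon/2)/\pi_n .$$

It follows that $\Pr(\pi_{\sigma\wedge n}<\varepsilon W)\le\varepsilon$ and $\Pr(\sigma>n)\le e^{-n\zeta\varepsilon/2}/W\le\varepsilon$. As $M$ is a supermartingale, $EM(n)\le EM(\sigma\wedge n)\le c(a)+3\varepsilon$. ■

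PROOF OF THEOREM 2: Let $\tau$ be the time at which Phase III starts, and put

$$T_0=\lceil2\ell/p\rceil+\lceil9N/(\varepsilon W)\rceil .$$

Lemmas 2 and 4 and Markov's inequality give $\Pr(\tau>T_0)\le3\varepsilon$. Define $Y=\min\{c(a):P_\tau(\{a\})\ge W\}$ if $\tau\le T_0$, and $Y=1$ otherwise. The minimum is over a nonempty set, because the recommendations of the dry runs keep their weight $p\ge W$ until $\tau$. We claim that

$$EY\le E\,c(\hat\alpha)+32\varepsilon .\tag{9}$$

In case (ii) of Lemma 3, compare $Y$ with the penalty of the first dry recommendation of mean $b_j$. This gives (9) directly.

In case (i), Phase II is started and completed with probability at least $1-2\varepsilon-111\varepsilon^2\ge1-7\varepsilon$. Generate in advance a real run of the family $(a_v)$, with recommendation $\hat\alpha$. Use its $i$-th response as the response that ends part (a) of the $i$-th cycle. This coupling preserves the law of the automaton. If Phase II is completed, the front is $\delta_{\hat\alpha}$ and has weight at least $W$. So $Y\le c(\hat\alpha)$ except with probability $10\varepsilon$, and (9) holds again.

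By Lemma 5, for $n\ge T_0+T_1$,

$$E\big(M(n)\mathbf 1\{\tau\le T_0\}\big)+\Pr(\tau>T_0)\le EY+3\varepsilon\le E\,c(\hat\alpha)+35\varepsilon .$$

It remains to make (3) strict. At each step of Phases I and II, with an independent probability $\varepsilon/T_0$, replace the prescribed update by (1) and pass to Phase III. The expected increment of $M$ in these phases becomes $-(\varepsilon/T_0)\zeta\operatorname{Var}_{P_n}(c)$, so the automaton is now absolutely expedient. A replacement occurs in the first $T_0$ steps with probability at most $\varepsilon$. The total error is therefore at most $36\varepsilon$.

Finally, $T_0\le C\varepsilon^{-7}N^3$ and $T_1\le C\varepsilon^{-9}N^2\log(N/\varepsilon)\le C\varepsilon^{-10}N^3$. ■

**Remark 1.** If $\mathcal A$ is uncountable, the memory can be kept in $P_n$ itself. Run Phases I and II on half of the mass. Spread the other half over mutually singular atomless probability measures $\chi_n^+,\chi_n^-$ ($n\ge0$), each of weight $2^{-n-3}$. At time $n$, encode the phase and the data of Phases I and II by an injective Borel code $t_n\in(0,1)$. Multiply the weights of $\chi_n^+,\chi_n^-$ by $1+t_n$ and $1-t_n$, in a uniformly random order. This operation is neutral, and the data can be read from the ratio of the last unbalanced pair. Apply all linear steps to the whole measure, with $W/2$ in place of $W$; they preserve these ratios. The result is a randomized, time-homogeneous scheme whose state is $P_n$ alone, and only the constants change.

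**Remark 2.** Let $\mathcal A$ be the unit ball. Convex 1-Lipschitz penalty functions can be minimized to accuracy $\varepsilon$ in a number of trials polynomial in $m$ and $1/\varepsilon$ (Agarwal et al. (2013)). By Theorem 2, an absolutely expedient automaton can also do this in polynomially many steps.

In the schemes of Rivero (2003), by contrast, a set gains probability only when it contains the selected action. Take $c(\alpha)=(1-\langle U,\alpha\rangle)/2$, with $U$ a uniform unit vector. The cap $\{\langle U,\alpha\rangle>1/2\}$ has expected initial probability at most $e^{-m/8}$, and $c\ge1/4$ outside it. So for some $U$ we have $EM(n)\ge\frac14(1-(n+1)e^{-m/8})$, although $\min c=0$.

## 5. Optimality of the cubic time

The last theorem shows that the order $N^3$ cannot be lowered.

**Theorem 3** *Let $\mathcal A$ be infinite. There is an absolute constant $\kappa>0$ such that, for every $N$, some finite class of environments, each with $\min c=0$, has the following properties.*

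*(i) For every $0<\varepsilon<1$, a procedure with at most $CN/\varepsilon$ trials achieves $E\,c(\hat\alpha)\le\varepsilon$ throughout the class.*

*(ii) For every weakly absolutely expedient automaton, the class contains an environment in which $EM(n)\ge1/5$ for all $n\le\kappa N^3-1$.*

PROOF: The notation of this proof is independent of Section 4. Put $J=\lceil\sqrt N\rceil$, $K=JN$ and $b_j=1/4+j/(4J)$ for $1\le j\le J$. Choose distinct actions to serve as the vertices of $K$ complete binary trees of depth $N$, arranged in $J$ groups of $N$ trees. Choose one more action $a_\circ$.

For a leaf $\omega$ of a tree $\mathcal T$ in group $j$, define

$$c'_\omega(\alpha)=\begin{cases}b_j+1/4&\text{on the path from the root of }\mathcal T\text{ to }\omega,\\ b_j+1/8&\text{on the rest of }\mathcal T,\\ b_j&\text{outside }\mathcal T.\end{cases}$$

Let $c_\omega$ equal $c'_\omega$, except that $c_\omega(\omega)=0$. The class consists of all the $c_\omega$.

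PART (i): By Hoeffding's inequality, $CJ^2\log(6/\varepsilon)$ trials of $a_\circ$ identify $j$ with probability at least $1-\varepsilon/3$.

Among $N$ Bernoulli arms, median elimination finds one whose mean is within $d$ of the largest, with probability at least $1-\delta$, in $O(Nd^{-2}\log(1/\delta))$ trials (Even-Dar, Mannor and Mansour (2006)). Applied to the roots of group $j$, with $d=1/8$ and $\delta=\varepsilon/3$, it identifies $\mathcal T$.

We then use a walk with backtracking, as in Feige et al. (1994). A constant number of trials tests whether a vertex is on the path, with error at most $1/12$. The root is always accepted. A leaf is accepted when it yields no penalty, so $\omega$ is always accepted.

Start at the root, and in each round test the current vertex and its children. If the current vertex is rejected, go to its parent. Otherwise go to an accepted child, or stay if there is none. Away from $\omega$, the distance to $\omega$ falls by one with probability at least $3/4$, and it never rises by more than one. The walk therefore reaches $\omega$ within $2N$ rounds on average, and it remains there. After $\lceil6N/\varepsilon\rceil$ rounds it is at $\omega$ with probability at least $1-\varepsilon/3$, and we recommend its position.

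PART (ii): Put

$$\kappa=10^{-15},\qquad T=\lfloor\kappa N^3\rfloor,\qquad x=20/K,\qquad w=300x/\sqrt N .$$

We may assume $T\ge1$. Then $N\ge10^5$, and so $w\le x$.

Choose $\omega$ uniformly among all leaves. We shall prove that $\omega$ is selected before time $T$ with probability at most $1/5$. Every other action has penalty at least $1/4$, so this gives $EM(T-1)\ge1/5$ for some $\omega$. Since $EM(n)$ is nonincreasing, (ii) follows.

The processes in $c_\omega$ and in $c'_\omega$ agree until $\omega$ is first selected. We may therefore work in $c=c'_\omega$, whose values lie in $[1/4,3/4]$. Let $\mathcal F_n$ be generated by $\omega$ and the history up to $s_n$.

STEP 1: THE TREE KEEPS A SMALL PROBABILITY. Put $X_n=M(n)-b_j$. This is a nonnegative $\mathcal F_n$-supermartingale, and

$$\tfrac18P_n(\mathcal T)\le X_n\le\tfrac14P_n(\mathcal T).$$

Since $P_0$ is independent of $\omega$, we have $EX_0\le1/(4K)$. Let $\sigma=T\wedge\min\{n:P_n(\mathcal T)>x\}$. The maximal inequality gives

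$$\Pr(\sigma<T)\le 8EX_0/x\le1/10 .\tag{10}$$

Write $\Delta_n=X_{n+1}-X_n$ and $\psi(d)=\min(d^2,x|d|)$. Put

$$D_n=-E(\Delta_n\mid\mathcal F_n)\ge0,\qquad V_n=E(\psi(\Delta_n)\mid\mathcal F_n).$$

For $F(r)=r/(x+r)$, $0\le r\le x$ and $r+d\ge0$, we have

$$F(r)+F'(r)d-F(r+d)=\frac{xd^2}{(x+r)^2(x+r+d)}\ge\frac{\psi(d)}{12x^2}.$$

Hence, before $\sigma$, the drift of $F(X_n)$ is at most $-V_n/(12x^2)$. Since $0\le F\le1$ and $EX_0\le x$,

$$E\sum_{n<\sigma}V_n\le12x^2,\qquad E\sum_{n<\sigma}D_n\le x .\tag{11}$$

STEP 2: THE UNEXPLORED SUBTREE. We define vertices $v_n$ on the path to $\omega$, starting with the root $v_0$ of $\mathcal T$. Let $S_n$ be the subtree rooted at $v_n$, and call time $n$ a *hit* if $\alpha(n)\in S_n$.

If there is no hit, put $v_{n+1}=v_n$. At a hit, let $v^*$ be the first vertex on the path from $v_n$ to $\omega$ that is not a proper ancestor of $\alpha(n)$. Let $v_{n+1}$ be the child of $v^*$ on that path. If $v^*=\omega$, we instead take $v_{n+1}$ to be a fictitious child of $\omega$, of depth $N+1$, and put $S_{n+1}=\emptyset$.

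Let $\mathcal G_n\subseteq\mathcal F_n$ be generated by the history up to $s_n$ and by $v_0,\dots,v_n$. Note that $\sigma$ is a $\mathcal G_n$-stopping time.

By induction, given $\mathcal G_n$, the leaf $\omega$ is uniform among the leaves of $S_n$ whenever $S_n\neq\emptyset$. Indeed, $\alpha(n)$ is conditionally independent of $\omega$. If there is no hit, $c(\alpha(n))$ is determined by $v_n$ and $\alpha(n)$. At a hit, it is determined by $v^*$ and $\alpha(n)$, and given these, $\omega$ is uniform below $v^*$. In neither case do $\beta(n)$ and $s_{n+1}$ carry further information about $\omega$.

At a hit, $v^*$ lies more than $i$ levels below $v_n$ with conditional probability at most $2^{-i}$. A hit thus increases the depth of $v_n$ by at most 3 on average. Once $\omega$ has been selected, that depth is $N+1$. Writing $u_n=P_n(S_n)$ for the probability of a hit, we obtain

$$\Pr(\omega\text{ is selected before }\sigma)\le\frac3N\,E\sum_{n<\sigma}u_n .\tag{12}$$

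STEP 3: EACH HIT LOSES PROBABILITY. Put $u'_n=P_{n+1}(S_n)$ and $\phi(u)=\log(1+u/w)$. If there is no hit, $u_{n+1}=u'_n$. At a hit, condition on $\mathcal G_n$, $\alpha(n)$, $v^*$, $\beta(n)$ and $s_{n+1}$. Then $S_{n+1}$ is either empty or a fair choice between two disjoint subsets of $S_n$. By Jensen's inequality, the conditional mean of $\phi(u_{n+1})$ is at most $\phi(u'_n/2)$.

For all $u,u'\ge0$, concavity gives $\phi(u')-\phi(u)\le(u'-u)/(w+u)$. If $u\ge w$, we also have

$$\phi(u'/2)-\phi(u)=\log\frac{2w+u'}{w+u}-\log2\le\frac{u'-u}{w+u}+\frac12-\log2\le\frac{u'-u}{w+u}-\frac16 .$$

With $d_n=E(u'_n-u_n\mid\mathcal F_n)$, it follows that

$$E(\phi(u_{n+1})-\phi(u_n)\mid\mathcal G_n)\le\frac{E(d_n\mid\mathcal G_n)}{w+u_n}-\frac{u_n}6\,\mathbf 1\{u_n\ge w\}.\tag{13}$$

STEP 4: THE LOSS IS REPLACED SLOWLY. Fix $n<\sigma$ and condition on $\mathcal F_n$. Put $g=\mathbf 1_{S_n}$ and $t=w/x\le1$. By Theorem 1, $d_n=-B(c,g)$, $D_n=B(c,c)$ and $B(c+tg,c+tg)\ge0$. Therefore

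$$d_n\le D_n/t+B(g,c)+t\,B(g,g).$$

Let $R_n=E(g(\alpha(n))\,|\Delta_n|\mid\mathcal F_n)$. Both responses have probability at least $1/4$ at every action, so

$$B(g,c)\le\int_{S_n}\big(|\Phi(\alpha,0)(c)|+|\Phi(\alpha,1)(c)|\big)\,P_n(d\alpha)\le4R_n .$$

For the same reason, and because $0\le u'_n\le8X_{n+1}\le8(x+|\Delta_n|)$,

$$B(g,g)\le4E(g(\alpha(n))\,u'_n\mid\mathcal F_n)\le32(xu_n+R_n).$$

Since $w\le x$, we have $|d|\le w+\psi(d)/w$ for all $d$, and so $R_n\le wu_n+V_n/w$. Combining these bounds gives $d_n\le68wu_n+(36V_n+xD_n)/w$. By (11),

$$E\sum_{n<\sigma}\frac{d_n}{w+u_n}\le68wT+433\,\frac{x^2}{w^2}.\tag{14}$$

STEP 5: CONCLUSION. Sum (13) over $n<\sigma$. We have $\phi\ge0$, and $\phi(u_0)\le x/w\le x^2/w^2$ when $\sigma>0$. The times with $u_n<w$ contribute at most $wT$ to $\sum u_n$. Using (14),

$$E\sum_{n<\sigma}u_n\le409\,wT+2604\,\frac{x^2}{w^2}.$$

Here $wT\le6000\kappa N$ and $x^2/w^2=N/90000$, so the right side is at most $N/30$. By (10) and (12), $\omega$ is selected before time $T$ with probability at most $1/10+1/10=1/5$. ■

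## References

1. Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M. and Rakhlin, A., Stochastic convex optimization with bandit feedback, *SIAM Journal on Optimization*, vol. 23, pp. 213-240, 2013.
2. Börgers, T., Morales, A. J. and Sarin, R., Expedient and monotone learning rules, *Econometrica*, vol. 72, pp. 383-405, 2004.
3. Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S. and Stemmer, U., Monotone learning, *Conference on Learning Theory*, 2022; arXiv:2202.05246.
4. Denisov, D. and Walton, N., Regret analysis of a Markov policy gradient algorithm for multi-arm bandits, arXiv:2007.10229, 2020.
5. Even-Dar, E., Mannor, S. and Mansour, Y., Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, *Journal of Machine Learning Research*, vol. 7, pp. 1079-1105, 2006.
6. Feige, U., Raghavan, P., Peleg, D. and Upfal, E., Computing with noisy information, *SIAM Journal on Computing*, vol. 23, pp. 1001-1018, 1994.
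7. Hanneke, S. and Wang, K., A complete characterization of learnability for stochastic noisy bandits, arXiv:2410.09597, 2024.
8. Lakshmivarahan, S. and Thathachar, M. A. L., Absolutely expedient learning algorithms for stochastic automata, *IEEE Transactions on Systems, Man and Cybernetics*, vol. 3, pp. 281-286, 1973.
9. Lamberton, D., Pagès, G. and Tarrès, P., When can the two-armed bandit algorithm be trusted?, *Annals of Applied Probability*, vol. 14, pp. 1424-1454, 2004.
10. Narendra, K. S. and Thathachar, M. A. L., *Learning Automata: An Introduction*, Englewood Cliffs: Prentice Hall, 1989.
11. Oyarzun, C., A note on absolutely expedient learning rules, *Journal of Economic Theory*, vol. 153, pp. 213-223, 2014.
12. Oyarzun, C. and Ruf, J., Convergence in models with bounded expected relative hazard rates, *Journal of Economic Theory*, vol. 154, pp. 229-244, 2014.
13. Rivero, C., Characterization of the absolutely expedient learning algorithms for stochastic automata in a non-discrete space of actions, *Proceedings of ESANN 2003*, Bruges, pp. 307-312, 2003.
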